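# Exact Eradication Thresholds and Critical Decay Rates in a Double-Impulsive Model of Integrated Pest Management

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the crop–pest model of Al Basir, Chowdhury and Torres, in which a virus and a chemical pesticide are applied impulsively. For periodic applications with any two periods, commensurate or not, we prove that the pest-free solution is uniformly globally asymptotically stable if and only if two explicit mean growth rates are nonpositive. Otherwise, the total pest population persists uniformly. For a positive virus dose, we find the leading-order decay everywhere on the threshold. The total pest population decays like $1/t$, and where both rates vanish the susceptible pests obey one of three different laws. We also give a necessary and sufficient stability condition for nonperiodic schedules with bounded dose per unit time. This result assumes either that infected pests decline exponentially on their own, or that the released virus stays above a positive level and an explicit parameter inequality holds. An example shows that mean doses do not determine the outcome for such schedules.

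## 1. Introduction

Integrated pest management combines biological agents with chemical pesticides, so that less of each is needed. The two kinds of agent usually follow separate calendars, and treatments are sometimes postponed or missed. One would therefore like to know exactly which treatment plans eradicate a pest, and how fast.

Impulsive differential equations are the usual setting for this question. Wei and Chen [2] obtained conditions for eradication and for permanence under periodic virus releases, and Yang and Yang [3] treated releases and harvests at two different fixed moments. For a general predator–prey model, Mailleret and Grognard [4] found stability conditions that depend on the releases only through their mean rate. Two periods, one a multiple of the other, are considered in [5]. Recently, Courcelle, MacDonald and Patel [6] gave permanence conditions for Kolmogorov systems with multiplicative pulses of a single period. For scalar nonautonomous equations, see Hallam and Ma [7] and Vance and Coddington [8]. Critical cases have been treated in other settings, including autonomous Nicholson systems [9] and stochastic population models [10].

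Our starting point is the paper of Al Basir, Chowdhury and Torres [1]. In their model, recalled in Section 2, a virus dose $v_i$ is applied with period $\tau_1$ and a chemical dose $s_i$ with period $\tau_2$. Their main theorem [1, Theorem 2] gives sufficient conditions for local and global stability of the pest-free solution, which require the linearized pest growth rates to be negative at every instant. The means of these rates are

$$
A=c_1\alpha k-d-\frac{\lambda v_i}{\gamma\tau_1}-\frac{m_1s_i}{\mu\tau_2},\qquad
B=c_2\phi\alpha k-d-\delta-\frac{m_2s_i}{\mu\tau_2}. \tag{1}
$$

For $\tau_1=\tau_2$, the strict inequalities $A,B<0$ already occur in their proof, as conditions on Floquet multipliers. For $\tau_1\ne\tau_2$, their proof considers only one agent at a time. We know of no later sharpening of that theorem, and we improve it in three ways.

1. For any two periods, the pest-free solution is uniformly globally asymptotically stable exactly when $A\le0$ and $B\le0$. Otherwise the pests persist uniformly (Theorem 2). This includes the case $A=B=0$, $v_i>0$, in which the linearized system is unstable.
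2. For periodic schedules with $v_i>0$, we determine the asymptotics of both pest classes whenever $\max\{A,B\}=0$ (Theorem 3).
3. For arbitrary schedules with bounded dose per unit time, we characterize uniform global asymptotic stability under either of two hypotheses (Theorem 4). The first holds if $c_2\phi\alpha k<d+\delta$, which is one of the assumptions of [1, Theorem 2(ii)]. The second holds if $c_2\phi\le c_1$ and the released virus stays above a positive level.

Floquet theory does not apply to incommensurate periods, and it is inconclusive on the threshold. Instead, we express the crop deficit and the virus surplus through the pest densities, up to derivatives of bounded functions. This device goes back to Volterra's computation of time averages [11]. We then adapt the explicit solution formula for the nonautonomous logistic equation [12].

Section 2 states the model. Section 3 treats boundedness, the pest-free orbit, the periodic threshold, the decay rates and general schedules, in that order. Section 4 gives examples, and Section 5 discusses the results.

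## 2. The Impulsive Control Model

Let $x$ be the crop biomass, $y$ and $z$ the susceptible and infected pests, $v$ the virus, and $s$ the concentration of the chemical. With general application times, the model of [1] is

$$
\begin{cases}
x'=rx(1-x/k)-\alpha xy-\phi\alpha xz,\\
y'=c_1\alpha xy-\lambda yv-dy-m_1sy,\\
z'=c_2\phi\alpha xz+\lambda yv-(d+\delta)z-m_2sz,\\
v'=\theta(d+\delta)z-\gamma v,\qquad v(t)=v(t^-)+\Delta_v(t),\\
s'=-\mu s,\qquad s(t)=s(t^-)+\Delta_s(t).
\end{cases} \tag{2}
$$

The parameters in the differential equations are arbitrary positive constants. We write $\kappa=\theta(d+\delta)$, $X=(x,y,z,v,s)$ and $N=y+z$.

A *schedule* is a pair of dose functions $\Delta_v,\Delta_s:\mathbb R\to[0,\infty)$ that are nonzero at only finitely many points of each bounded interval. We always assume that the total dose in an interval $(t,t+1]$ is at most a constant $D$ independent of $t$. The *periodic schedule* has $\Delta_v=v_i\ge0$ on $\tau_1\mathbb Z$, $\Delta_s=s_i\ge0$ on $\tau_2\mathbb Z$, and no other doses. The ratio $\tau_1/\tau_2$ may be irrational.

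Solutions are right-continuous. They start at a time $t_0\ge0$ from a nonnegative state with $x(t_0)>0$, and they receive the doses given after $t_0$.

## 3. Dynamics of the Impulsive Model

### 3.1. Boundedness of the Model Variables

The equations for $x$, $y$ and $s$ preserve nonnegativity. Given these three functions, $(z,v)$ solves a cooperative linear system with nonnegative jumps. Thus solutions remain nonnegative, and each of $x,y,z$ remains positive if it starts positive.

Put $c_0=\max\{c_1,c_2\}$ and $V=c_0x+y+z$. Then $V$ is continuous and

$$
V'+dV\le c_0x\Big(r+d-\frac{rx}{k}\Big)\le M_0:=\frac{c_0k(r+d)^2}{4r}.
$$

Hence $V(t)\le\max\{V(t_0),M_0/d\}$ and $\limsup V\le M_0/d$. Moreover,

$$
v(t)\le v(t_0)e^{-\gamma(t-t_0)}+\frac{D}{1-e^{-\gamma}}+\kappa\int_{t_0}^te^{-\gamma(t-u)}z(u)\,du,
\qquad
s(t)\le s(t_0)e^{-\mu(t-t_0)}+\frac{D}{1-e^{-\mu}}.
$$

We also need a lower bound for the crop. Let $\alpha_0=\alpha\max\{1,\phi\}$, and suppose that $N\le M$ on $[t_1,\infty)$. Since $N'\le(c_0\alpha_0x-d)N$, the function $H=xe^{-\alpha_0N/d}\le x$ satisfies

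$$
\frac{H'}{H}\ge r-\Big(\frac rk+\frac{c_0\alpha_0^2M}{d}\Big)x\ge r-M_1H,
\qquad M_1=\Big(\frac rk+\frac{c_0\alpha_0^2M}{d}\Big)e^{\alpha_0M/d}.
$$

So $x\ge\min\{H(t_1),r/M_1\}$ on $[t_1,\infty)$, and $\liminf x\ge r/M_1$.

For $R\ge1$, set $\mathcal K_R=\{X\in[0,R]^5:x\ge1/R\}$. The estimates above prove the following result.

**Theorem 1.** *Fix a schedule. Solutions of (2) exist for all $t\ge t_0$. For every $R$ there is $R'$, independent of $t_0$, such that solutions starting in $\mathcal K_R$ remain in $\mathcal K_{R'}$. There is also $R_0$ such that every solution eventually remains in $\mathcal K_{R_0}$.*

### 3.2. The Pest-Free Orbit and the Basic Estimates

The functions

$$
v^*(t)=\sum_{u\le t}\Delta_v(u)e^{-\gamma(t-u)},\qquad s^*(t)=\sum_{u\le t}\Delta_s(u)e^{-\mu(t-u)} \tag{3}
$$

are bounded, and $E(t)=(k,0,0,v^*(t),s^*(t))$ solves (2). The pest equations linearized at $E$ are

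$$
Y'=a(t)Y,\qquad Z'=b(t)Z+\lambda v^*(t)Y, \tag{4}
$$

where $a=c_1\alpha k-d-\lambda v^*-m_1s^*$ and $b=c_2\phi\alpha k-d-\delta-m_2s^*$. For $f\in\{a,b\}$, put

$$
\Phi_f(u,t)=\exp\int_u^tf,\qquad J_f(t_1,t)=\int_{t_1}^t\frac{du}{\Phi_f(u,t)}.
$$

Integrating the equations for $v^*$ and $s^*$ gives, uniformly in $u\le t$,

$$
\gamma\int_u^tv^*=\sum_{u<\xi\le t}\Delta_v(\xi)+O(1),\qquad
\mu\int_u^ts^*=\sum_{u<\xi\le t}\Delta_s(\xi)+O(1). \tag{5}
$$

For the periodic schedule, $v^*$ and $s^*$ are the periodic functions of [1], and (5) yields

$$
\Phi_a(u,t)=e^{A(t-u)+O(1)},\qquad \Phi_b(u,t)=e^{B(t-u)+O(1)}. \tag{6}
$$

The feedback of the pests on their own growth is described by four positive constants:

$$
p_1=\frac{c_1\alpha^2k}{r},\qquad p_2=\phi p_1+\frac{\lambda\kappa}{\gamma},\qquad
q_1=\frac{c_2\phi\alpha^2k}{r},\qquad q_2=\phi q_1. \tag{7}
$$

Consider a solution starting in $\mathcal K_R$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $R$, the parameters and the schedule. The constant $C_T$ may also depend on $T$.

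The differences $w=v-v^*$ and $\sigma=s-s^*$ are continuous. Away from the application times, (2) gives

$$
k-x=\frac kr\big(\alpha y+\phi\alpha z+(\ln x)'\big),\qquad w=\frac{\kappa z-w'}{\gamma},\qquad \sigma=-\frac{\sigma'}{\mu}.
$$

Substituting these identities in the pest equations, we obtain

$$
y'=(a-p_1y-p_2z-h_1')\,y,\qquad z'=(b-q_1y-q_2z-h_2')\,z+\lambda vy, \tag{8}
$$

where

$$
h_1=\frac{c_1\alpha k}{r}\ln\frac xk-\frac{\lambda w}{\gamma}-\frac{m_1\sigma}{\mu},\qquad
h_2=\frac{c_2\phi\alpha k}{r}\ln\frac xk-\frac{m_2\sigma}{\mu}.
$$

These two functions are continuous, and $|h_j|\le C$ by Theorem 1. Define

$$
F(u,t)=\int_u^t(p_1y+p_2z)+h_1(t)-h_1(u),\qquad G(u,t)=\int_u^t(q_1y+q_2z)+h_2(t)-h_2(u).
$$

For $t\ge u\ge t_0$, we then have

$$
y(t)=y(u)\Phi_a(u,t)e^{-F(u,t)}, \tag{9}
$$

$$
z(t)=z(u)\Phi_b(u,t)e^{-G(u,t)}+\lambda\int_u^tv(\xi)y(\xi)\Phi_b(\xi,t)e^{-G(\xi,t)}\,d\xi, \tag{10}
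$$

$$
c\int_u^tN-C\ \le\ F(u,t),\,G(u,t)\ \le\ C\int_u^tN+C. \tag{11}
$$

We shall also use the following identity, valid for continuous $n\ge0$ and $K>0$:

$$
\int_{t_1}^tn(u)\exp\Big(-K\int_u^tn\Big)du=\frac1K\Big(1-\exp\Big(-K\int_{t_1}^tn\Big)\Big). \tag{12}
$$

**Lemma 1.** *For every schedule and every $T>0$,*

$$
y(t)J_a(t_1,t)=\int_{t_1}^ty(u)e^{-F(u,t)}du\le C\qquad(t\ge t_1\ge t_0), \tag{13}
$$

$$
z(t)\le\frac{C}{J_b(t-T,t)}+C_T\int_{t-T}^ty\qquad(t\ge t_0+T). \tag{14}
$$

**Proof.** Divide (9) by $\Phi_a(u,t)$ and integrate in $u$. This gives the equality in (13). The bound follows from (11) and from (12) with $n=N$.

For $u\in[t-T,t]$, the last term of (10) is at most $I=C_T\int_{t-T}^ty$. Thus

$$
\frac{z(t)-I}{\Phi_b(u,t)}\le z(u)e^{-G(u,t)}.
$$

Integrating in $u$ and using (11) and (12) again, we get $(z(t)-I)J_b(t-T,t)\le C$. ∎

### 3.3. Stability of the Pest-Free Solution for Periodic Schedules

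We use the maximum norm and the following standard notions.

- $E$ is *uniformly stable* if for each $\varepsilon>0$ there is $\rho>0$ such that $|X(t_0)-E(t_0)|\le\rho$ implies $|X(t)-E(t)|\le\varepsilon$ for all $t\ge t_0\ge0$.
- $E$ is *locally uniformly attractive* if, for some $\rho>0$, $X(t)-E(t)\to0$ as $t-t_0\to\infty$, uniformly over $t_0\ge0$ and $|X(t_0)-E(t_0)|\le\rho$.
- $E$ is *uniformly globally asymptotically stable* (UGAS) if it is uniformly stable and $X-E\to0$ uniformly.

In the last definition and below, a quantity *tends to zero uniformly* if, for each $R$, it tends to zero as $t-t_0\to\infty$, uniformly over $t_0\ge0$ and $X(t_0)\in\mathcal K_R$. We say that $J_f$ *diverges uniformly* if $\inf_{t_1\ge0}J_f(t_1,t_1+T)\to\infty$ as $T\to\infty$.

**Lemma 2.** *Consider any schedule for which $J_b$ diverges uniformly. If $y\to0$ uniformly, then $E$ is UGAS. In particular, $E$ is UGAS if $J_a$ also diverges uniformly.*

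**Proof.** In (14), take first $T$ large and then $t-t_0$ large. This shows that $z\to0$ uniformly. Next,

$$
(k-x)'=-\frac{rx}{k}(k-x)+\alpha x(y+\phi z),\qquad w'=-\gamma w+\kappa z,\qquad \sigma'=-\mu\sigma.
$$

Since $1/R'\le x\le R'$, variation of constants gives $X-E\to0$ uniformly.

For uniform stability, choose $R$ so that $\mathcal K_R$ contains every nonnegative state within $k/2$ of $E(t_0)$, for all $t_0$. Given $\varepsilon$, there is $T$ such that all solutions starting in $\mathcal K_R$ satisfy $|X(t)-E(t)|\le\varepsilon$ for $t\ge t_0+T$. The functions $X$ and $E$ have the same jumps and stay in $\mathcal K_{R'}$, where the vector field is Lipschitz. Gronwall's inequality gives $|X(t)-E(t)|\le e^{CT}|X(t_0)-E(t_0)|$ on $[t_0,t_0+T]$, which proves uniform stability.

The last assertion follows from (13). ∎

We can now give the exact form of [1, Theorem 2].

**Theorem 2.** *Consider the periodic schedule with any $\tau_1,\tau_2>0$ and $v_i,s_i\ge0$, and let $A,B$ be given by (1).*

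*(i) If $A\le0$ and $B\le0$, then $E$ is UGAS.*

*(ii) If $A>0$ or $B>0$, there is $\eta>0$ such that every solution with $x(t_0),y(t_0),z(t_0)>0$ satisfies*

$$
\liminf_{t\to\infty}\big(y(t)+z(t)\big)\ge\eta.
$$

*In particular, $E$ is unstable.*

**Proof.** (i) By (6), $A\le0$ gives $J_a(t_1,t_1+T)\ge cT$, and $B\le0$ gives $J_b(t_1,t_1+T)\ge cT$. Lemma 2 applies.

(ii) By Theorem 1, we may increase $t_0$ so that the solution stays in $\mathcal K_{R_0}$. The constants of Section 3.2 are then independent of the solution. We claim that one of the functions $n\in\{y,z,N\}$ satisfies

$$
n(t)\ge n(u)\exp\Big(\beta(t-u)-K\int_u^tn-C\Big)\qquad(t\ge u\ge t_1), \tag{15}
$$

where $\beta,K,C>0$ and only $t_1$ depends on the solution.

*Case I: $A>0$ and $B>0$.* Add (9) and (10), drop the integral term, and use (6) and (11). This gives (15) with $n=N$ and $\beta=\min\{A,B\}$.

*Case II: $A\le0<B$.* By (13), $y\to0$. Thus $q_1y\le B/2$ after some time $t_1$, and (10) gives (15) with $n=z$, $\beta=B/2$ and $K=q_2$.

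*Case III: $B\le0<A$.* Here $J_b(t-T,t)\ge cT$. Integrating (14) and using $y\le R_0$, we get

$$
\int_u^tz\le\frac CT(t-u)+C_T\Big(1+\int_u^ty\Big)\qquad(t\ge u\ge t_0+T).
$$

Fix $T$ with $p_2C/T\le A/2$. Then (9) gives (15) with $n=y$ and $\beta=A/2$.

This proves the claim. If $\int^\infty n$ were finite, (15) would make $n$ unbounded. Hence $\int^\infty n=\infty$. Multiply (15) by $e^{-\beta(t-u)}$, integrate over $u\in[t_1,t]$, and use (12):

$$
\frac{n(t)}{\beta}\ge\frac{e^{-C}}{K}\Big(1-\exp\Big(-K\int_{t_1}^tn\Big)\Big).
$$

The conclusion follows with $\eta=\beta e^{-C}/K$. ∎

**Remark 1.** The conditions of [1, Theorem 2] are printed with $c_1\alpha$ where the linearization has $c_1\alpha k$. With $k$ restored, and imposed for all $t$, they imply $a(t)<0$ and $b(t)<0$. They are therefore a special case of Theorem 2(i). The factor $k$ is needed. If $c_1\alpha<d<c_1\alpha k$, $c_2\phi\alpha k<d+\delta$ and the doses are small, then the printed conditions hold but $A>0$.

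### 3.4. Decay Rates on the Threshold

In this subsection the schedule is periodic, $v_i>0$, and constants may depend on the solution.

We say that $f$ has *mean* $\langle f\rangle$ if $T^{-1}\int_u^{u+T}f\to\langle f\rangle$ as $T\to\infty$, uniformly in $u$. If $f_1$ is piecewise continuous and $\tau_1$-periodic, and $f_2$ is continuous and $\tau_2$-periodic, then $f_1f_2$ has a mean. Indeed, uniform approximation reduces this to the case where $f_2$ is a complex exponential. The integrals over consecutive periods of $f_1$ then form a geometric sequence whose ratio has modulus one.

Define

$$
\psi_1(t)=C_1\exp\int_0^t(a-A),\qquad \psi_2(t)=C_2\exp\int_0^t(b-B),\qquad \ell=\frac{\lambda v^*\psi_1}{\psi_2},
$$

with $C_1,C_2$ chosen so that $\langle\psi_1\rangle=\langle\psi_2\rangle=1$. All three functions are products of the kind just described, and they lie between positive constants. If $B<0$, let

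$$
\zeta(t)=\int_0^\infty e^{Bu}\,\psi_2(t)\,\ell(t-u)\,du.
$$

This is the solution of $\zeta'=b\zeta+\lambda v^*\psi_1$ that is bounded on $\mathbb R$. It has a mean by dominated convergence. Finally, put $\nu=p_2/q_2$, and write $f\sim g$ if $f/g\to1$ as $t\to\infty$.

**Theorem 3.** *Consider the periodic schedule with $v_i>0$, and a solution with $x(t_0),y(t_0),z(t_0)>0$.*

*(i) If $A<0$ and $B<0$, then $t^{-1}\ln(y+z)\to\max\{A,B\}$.*

*(ii) If $A=0$ and $B<0$, then*

$$
y\sim\frac{\psi_1(t)}{(p_1+p_2\langle\zeta\rangle)\,t},\qquad z\sim\frac{\zeta(t)}{(p_1+p_2\langle\zeta\rangle)\,t}.
$$

*(iii) If $A<0$ and $B=0$, then*

$$
y\sim C_*\,\psi_1(t)\,e^{At}\,t^{-\nu},\qquad z\sim\frac{\psi_2(t)}{q_2t}.
$$

*(iv) If $A=B=0$, then*

$$
z\sim\max\Big\{\frac2{p_2},\frac1{q_2}\Big\}\frac{\psi_2(t)}{t},\qquad
y\sim\psi_1(t)\cdot
\begin{cases}
\dfrac{2(2q_2-p_2)}{p_2^2\langle\ell\rangle\,t^2},&\nu<2,\\[3mm]
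\dfrac{1}{p_2\langle\ell\rangle\,t^2\ln t},&\nu=2,\\[3mm]
C_*\,t^{-\nu},&\nu>2.
\end{cases}
$$

*Only the constant $C_*>0$ depends on the solution.*

**Proof.** (i) By (6) and (9)–(11), $N\le C(1+t)e^{\max\{A,B\}t}$. So $N$ is integrable, and $F,G$ are bounded. Then $y\ge ce^{At}$ and $z\ge ce^{Bt}$, which proves (i).

In the remaining cases, Theorem 2 gives $X-E\to0$, and hence $h_1,h_2\to0$. Set $\hat y=ye^{h_1}/\psi_1$ and $\hat z=ze^{h_2}/\psi_2$, so that $y\sim\psi_1\hat y$ and $z\sim\psi_2\hat z$. By (8),

$$
\hat y'=(A-p_1y-p_2z)\hat y,\qquad \hat z'=(B-q_1y-q_2z)\hat z+L\hat y, \tag{16}
$$

where $L=\lambda v\psi_1e^{h_2-h_1}/\psi_2=\ell+o(1)$.

(ii) By (2) and (16), the ratio $Q=z/\hat y$ satisfies

$$
Q'=(b+o(1))Q+\lambda v^*\psi_1+o(1).
$$

Since $B<0$, $Q$ is bounded. Then $(Q-\zeta)'=b(Q-\zeta)+o(1)$, so $Q-\zeta\to0$. Consequently,

$$
(1/\hat y)'=p_1y/\hat y+p_2Q=p_1\psi_1+p_2\zeta+o(1).
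$$

Integration gives (ii).

(iii) and (iv). Now $B=0$. We proceed in three steps.

*Step 1: $\int^\infty y<\infty$ and $\hat y/\hat z\to0$.* If $A<0$, this follows from $\hat y\le Ce^{At}$ and $\hat z'/\hat z\ge-o(1)$. If $A=0$, put $\Theta=\hat z/\sqrt{\hat y}$. Since $\hat y$ is bounded, (16) gives

$$
\Theta'\ge L\sqrt{\hat y}-(q_1y+q_2z)\Theta\ge\sqrt{\hat y}\,\big(L-C\Theta-C\Theta^2\big).
$$

As $\liminf L>0$, the function $\Theta$ is bounded below by a positive constant. Hence $\hat y\le C\hat z^2=o(\hat z)$. Also $\hat y'\le-c\hat y^{3/2}$, so $\hat y=O(t^{-2})$.

*Step 2: reduction to a system of Emden–Fowler type.* Let

$$
U=\exp\int_{t_0}^t(q_1y+q_2z),\qquad W=\hat zU.
$$

Then $W'=L\hat yU\ge0$. By (16) and Step 1, there is $y_\infty>0$ such that

$$
\hat y\sim y_\infty e^{At}U^{-\nu},\qquad U'=(q_2\psi_2+o(1))W,\qquad W'=(y_\infty\ell+o(1))e^{At}U^{1-\nu}. \tag{17}
$$

If $W$ is bounded, it has a limit $W_\infty>0$. In that case (17) gives $U\sim q_2W_\infty t$, and therefore

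$$
\hat z\sim\frac1{q_2t},\qquad \hat y\sim C_*e^{At}t^{-\nu}. \tag{18}
$$

If $A<0$, then $W'$ is integrable, because $U=e^{o(t)}$. So (18) holds, and (iii) is proved.

*Step 3: the case $A=0$.* Here $U\to\infty$, since $\hat y\to0$. Put $g=WU^{1-\nu}$ and $\Psi(U)=\int_1^U\xi^{1-\nu}d\xi$. By (17),

$$
\big(\Psi(U)\big)'=(q_2\psi_2+o(1))\,g,\qquad (W^2/2)'=(y_\infty\ell+o(1))\,g. \tag{19}
$$

If $\nu>2$, then $\Psi$ is bounded. Hence $g$ is integrable, $W$ is bounded, and (18) holds.

Let $\nu\le2$. Then $\Psi(U)\to\infty$, so $\int^\infty g=\infty$. By Step 1,

$$
g'/g=L\hat y/\hat z+(1-\nu)(q_1y+q_2z)\to0.
$$

It follows that $\int_{t_0}^tfg=(\langle f\rangle+o(1))\int_{t_0}^tg$ for every bounded $f$ that has a mean. To see this, cut $[t_0,t]$ into blocks of a fixed large length. On each full block the average of $f$ is close to $\langle f\rangle$, and on late blocks $g$ is constant up to a factor $1+o(1)$. The early blocks and the last incomplete block contribute $o(\int_{t_0}^tg)$.

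Applying this to (19), we obtain

$$
W\sim\Omega(U),\qquad\text{where}\quad \Omega(\xi)^2=\frac{2y_\infty\langle\ell\rangle}{q_2}\Psi(\xi).
$$

Thus $U'/\Omega(U)=q_2\psi_2+o(1)$, and $\int_2^{U}d\xi/\Omega(\xi)\sim q_2t$. Up to a constant factor, $\Omega(\xi)$ is asymptotic to $\xi^{1-\nu/2}$ if $\nu<2$, and to $\sqrt{\ln\xi}$ if $\nu=2$. In both cases the integral is asymptotic to $(2/\nu)\,U/\Omega(U)$. Therefore

$$
\hat z=\frac WU\sim\frac{2}{p_2t},\qquad
\hat y\sim y_\infty U^{2-\nu}\frac{\hat z^2}{W^2}\sim\frac{q_2}{2\langle\ell\rangle}\,\frac{U^{2-\nu}}{\Psi(U)}\,\hat z^2.
$$

If $\nu<2$, then $U^{2-\nu}/\Psi(U)\to2-\nu$. If $\nu=2$, then $U/\sqrt{\ln U}\sim Ct$, so $\Psi(U)=\ln U\sim\ln t$. This gives (iv). ∎

All three laws in (iv) occur. If $c_1=c_2\phi$, $m_1=m_2$ and $c_1\alpha k>d+\delta$, then suitable positive doses give $A=B=0$. Varying $\theta$ moves $\nu$ through $(1,\infty)$ and leaves $A$ and $B$ unchanged.

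### 3.5. Stability of the Pest-Free Solution for General Schedules

For a general schedule, the means $A$ and $B$ need not exist. We compare instead the current size of the linearized pest population with its accumulated size. Define

$$
\omega(T)=\sup\frac{Y(t_1+T)+Z(t_1+T)}{\int_{t_1}^{t_1+T}(Y+Z)},
$$

where the supremum is over all $t_1\ge0$ and all solutions of (4) with nonnegative, nonzero data at $t_1$. By linearity, the data $(1,0)$ and $(0,1)$ suffice, so $\omega$ is determined by explicit integrals of the schedule.

The function $\omega$ is nonincreasing. It is finite because (4) has bounded coefficients. The data $(0,1)$ give

$$
J_b(t_1,t_1+T)\ge1/\omega(T). \tag{20}
$$

We use two alternative hypotheses.

- **(H1)** There are $C,\beta>0$ with $\Phi_b(u,t)\le Ce^{-\beta(t-u)}$ for $t\ge u\ge0$. This holds for every schedule if $c_2\phi\alpha k<d+\delta$.
- **(H2)** $\inf_{t\ge0}v^*(t)>0$ and $p_2\ge q_2$. The second inequality holds if $c_2\phi\le c_1$, that is, if an infected pest gains no more from the crop than a susceptible one.

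**Theorem 4.** *Consider any schedule for which (H1) or (H2) holds. The following are equivalent:*

*(a) $E$ is UGAS;*

*(b) $E$ is locally uniformly attractive;*

*(c) $\omega(T)\to0$ as $T\to\infty$.*

*Under (H1), they are also equivalent to:*

*(d) $\displaystyle\inf_{t_1\ge0}\int_{t_1}^{t_1+T}\exp\Big(-\int_u^{t_1+T}a\Big)du\to\infty$ as $T\to\infty$.*

**Proof.** Clearly (a) implies (b).

*(b) implies (c).* Let $\rho$ be as in the definition of local uniform attractivity. Take $t_0\ge0$, $T\ge1$, and a solution $(Y,Z)$ of (4) with nonnegative, nonzero data at $t_0$. Put $P=Y+Z$, and scale the solution so that $\int_{t_0}^{t_0+T}P=\varepsilon$. Since $P'\ge-CP$, we have $P(t_0)\le C\varepsilon$. Fix $\varepsilon$, independently of $t_0$ and $T$, so that $C\varepsilon\le\rho$.

Let $X$ solve (2) with $X(t_0)=E(t_0)+(0,Y(t_0),Z(t_0),0,0)$. These initial states lie in a fixed $\mathcal K_R$. By (9) and (11), $y\le CY$. Under (H1), integrating (10) gives

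$$
\int_{t_0}^{t_0+T}z\le CZ(t_0)+C\int_{t_0}^{t_0+T}Y.
$$

Under (H2), we have $v\le Cv^*$, so (10) gives $z\le CZ$. In either case $\int_{t_0}^{t_0+T}N\le C$.

By (11), $F$ and $G$ are therefore at most $C$ on this interval. Also $v\ge v^*$, because $w(t_0)=0$ and $w'\ge-\gamma w$. Now (9) and (10) give $y\ge cY$ and $z\ge cZ$. Hence

$$
\frac{P(t_0+T)}{\int_{t_0}^{t_0+T}P}\le\frac{C}{\varepsilon}N(t_0+T).
$$

By (b), the right side tends to zero as $T\to\infty$, uniformly in all the choices made. This proves (c).

*Under (H1), (c) implies (d) and (d) implies (a).* Take the data $(1,0)$ at $t_1$, and let $t=t_1+T$. By (H1) and Fubini's theorem, $\int_{t_1}^tZ\le C\int_{t_1}^tY$. Thus

$$
\frac1{J_a(t_1,t)}=\frac{Y(t)}{\int_{t_1}^tY}\le C\omega(T),
$$

so (c) implies (d). Since (H1) also gives $J_b(t_1,t)\ge cT$, Lemma 2 shows that (d) implies (a).

*Under (H2), (c) implies (a).* By (20) and Lemma 2, it suffices to show that $y\to0$ uniformly. Fix $R$ and a solution starting in $\mathcal K_R$. We may assume $y>0$. Since $w\ge-Ce^{-\gamma(t-t_0)}$, there is $T_0$, independent of the solution, such that $v\ge\frac34v^*$ for $t\ge t_0+T_0$. We work on this half-line, and put $\varepsilon_0=\lambda\inf_{t\ge0} v^*/(4q_1)$.

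*Step 1: if $z\le\varepsilon_0$ on $[t_1,t]$, then $y(t)\le C\omega(t-t_1)$.* Let

$$
\Xi(u)=\exp\int_{t_1}^u(p_1y+p_2z),\qquad Y=ye^{h_1}\Xi,\qquad \tilde z=ze^{h_2}\Xi.
$$

By (8), $Y'=aY$. Since $p_2\ge q_2$ and $\lambda v-q_1z\ge\frac12\lambda v^*$ on $[t_1,t]$, we also have

$$
\tilde z'\ge b\tilde z+(\lambda v-q_1z)e^{h_2-h_1}Y\ge b\tilde z+c\lambda v^*Y.
$$

Let $Z$ solve the second equation of (4) with $Z(t_1)=0$. Comparison gives $\tilde z\ge cZ$, and so $\Xi'=(p_1y+p_2z)\Xi\ge c(Y+Z)$. Therefore

$$
y(t)\le\frac{CY(t)}{\Xi(t)}\le\frac{CY(t)}{\int_{t_1}^t(Y+Z)}\le C\omega(t-t_1).
$$

*Step 2: once $y$ has been small for long enough, it stays small.* By (14) and (20), there are $T_1,\eta_0>0$ such that $y\le\eta_0$ on $[t-T_1,t]$ implies $z(t)\le\varepsilon_0$. Given $\eta\in(0,\eta_0]$, choose $T_2$ so that the bound of Step 1 satisfies $C\omega(T_2)\le\eta/2$. Put $T_3=T_1+T_2$.

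If $y\le\eta$ on $[t-T_3,t]$, then $z\le\varepsilon_0$ on $[t-T_2,t]$, and hence $y(t)\le\eta/2$. By continuity, if $y\le\eta$ on an interval of length $T_3$, then $y\le\eta$ at all later times.

*Step 3: such an interval occurs within a bounded time.* Let $t_1=t_0+T_0$. Take the solution of (4) with data $(1,0)$ at $t_1$, and put $\Pi(t)=\int_{t_1}^t(Y+Z)$. Then $\Pi'/\Pi\le\omega(t-t_1)$ and $\Pi(t_1+1)\le C$. By (9),

$$
\frac{d}{dt}\exp\Big(p_1\int_{t_1}^ty\Big)\le C\Phi_a(t_1,t)\le C\Pi'(t).
$$

For $T\ge1$, it follows that

$$
p_1\int_{t_1}^{t_1+T}y\le\ln\big(1+C\Pi(t_1+T)\big)\le C+\int_1^T\omega=o(T).
$$

On the other hand, $|y'|\le Cy$. So if $y$ exceeds $\eta$ somewhere in an interval of length $T_3$, its integral over that interval is at least a positive constant independent of the solution. Thus there is $m$, independent of $t_0$ and of the solution, such that $y\le\eta$ throughout one of the first $m$ consecutive intervals of length $T_3$ after $t_1$.

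By Step 2, $y(t)\le\eta$ for $t\ge t_0+T_0+mT_3$. Since $\eta$ is arbitrarily small, $y\to0$ uniformly. ∎

## 4. Examples

**Example 1 (smallest doses).** Take the values used in the simulations of [1]:

$$
r=0.1,\quad k=1,\quad \alpha=0.2,\quad c_1=0.5,\quad c_2=0.8,\quad d=0.05,
$$

$$
\delta=0.2,\quad \lambda=0.35,\quad \gamma=0.15,\quad m_1=0.8,\quad m_2=0.6.
$$

We complete them with $\mu=0.3$, any $\phi\in(0,1]$ and any $\theta>0$, and choose $\tau_1=14$, $\tau_2=10$. Then $B<0$ and $A=\frac1{20}-\frac16v_i-\frac4{15}s_i$. By Theorem 2, $E$ is UGAS exactly when

$$
5v_i+8s_i\ge1.5.
$$

For instance, $v_i=0.14$ and $s_i=0.1$ suffice. The conditions of [1, Theorem 2(ii)] require both

$$
v_i>\frac{e^{2.1}-1}{7}\approx1.02\qquad\text{and}\qquad s_i>\frac{e^3-1}{16}\approx1.19.
$$

**Example 2 (missed sprays).** Assume $c_2\phi\alpha k<d+\delta$, so that (H1) holds. Start from a periodic schedule with $A=0$ and $s_i>0$, such as the one just found. Omit the chemical sprays at the times $n\tau_2$ with $n$ in a set $\Lambda$ of positive integers. By (5), with $\chi=m_1s_i/\mu$,

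$$
\ln\Phi_a(u,t)=\chi\,\#\{n\in\Lambda:u<n\tau_2\le t\}+O(1).
$$

We compare the sets

$$
\Lambda_1=\{m^2:m\ge1\},\qquad \Lambda_2=\{4^j-m^2:j\ge1,\ 1\le m\le2^{j-1}\}.
$$

Each has $O(\sqrt n)$ elements among any $n$ consecutive integers. This is clear for $\Lambda_1$, and for the block of $\Lambda_2$ with a fixed $j$. If a window meets several blocks, the last being block $j$, then $n\ge2\cdot4^{j-1}$ and the window contains fewer than $2^j$ elements. So $a$ has mean zero for both schedules, uniformly in the starting time.

For $\Lambda_1$ and $t\ge T$ with $T$ large, the interval $(t-c\sqrt T,t]$ contains at most one omitted spray. Hence $J_a(t-T,t)\ge c\sqrt T$, and $E$ is UGAS. This is so even though the linearized population $Y$ grows like $\exp(\chi\sqrt{t/\tau_2})$.

For $\Lambda_2$, take $t=4^j\tau_2$ and $0\le u\le t$. The interval $(u,t]$ contains at least $\frac12\sqrt{(t-u)/\tau_2}-1$ omitted sprays. Hence $J_a(0,4^j\tau_2)\le C$, and $E$ is not UGAS.

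In fact, the pests return indefinitely under this second schedule. By (H1) and (10), $\int_u^tz\le C+C\int_u^ty$, so $F(u,t)\le C+K\int_u^ty$ for some $K>0$. Then (12) and (13) give

$$
y(t)J_a(t_0,t)\ge c\Big(1-\exp\Big(-K\int_{t_0}^ty\Big)\Big).
$$

Thus $\liminf_{j\to\infty}y(4^j\tau_2)>0$ whenever $y(t_0)>0$.

## 5. Discussion and Conclusions

For periodic applications, Theorem 2 decides the stability of the pest-free solution of (2) for all positive parameters. The answer depends on the treatment only through the rates $v_i/\tau_1$ and $s_i/\tau_2$, and not on whether the periods are commensurate. Eradication still occurs on the threshold, because the pests deplete their own food. It is slow there: for $v_i>0$, Theorem 3 shows that the total pest population decays only like $1/t$.

For irregular applications satisfying (H1) or (H2), Theorem 4 shows that local uniform attractivity and uniform global asymptotic stability coincide. Both can be read from the linearized pest equations, although neither requires those equations to be stable. Example 2 shows that two schedules with the same mean doses can have opposite outcomes.

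Two questions are left open. When both (H1) and (H2) fail for a nonperiodic schedule, we have only the sufficient condition of Lemma 2. Above the periodic threshold, we prove that the total pest population persists, but we do not describe its limiting dynamics.

## References

1. Al Basir, F.; Chowdhury, J.; Torres, D.F.M. Dynamics of a double-impulsive control model of integrated pest management using perturbation methods and Floquet theory. *Axioms* **2023**, *12*, 391; arXiv:2304.13548.
2. Wei, C.; Chen, L. Global dynamics behaviors of viral infection model for pest management. *Discrete Dyn. Nat. Soc.* **2009**, Article 693472.
3. Yang, J.; Yang, Z. Stability and permanence of a pest management model with impulsive releasing and harvesting. *Abstr. Appl. Anal.* **2013**, Article 832701.
4. Mailleret, L.; Grognard, F. Global stability and optimisation of a general impulsive biological control model. *Math. Biosci.* **2009**, *221*, 91–100.
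5. Nundloll, S.; Mailleret, L.; Grognard, F. The effects of partial crop harvest on biological pest control. arXiv:0709.1596, 2007.
6. Courcelle, E.; MacDonald, J.S.; Patel, S. Persistence of $n$-species Lotka–Volterra models with periodic pulses. arXiv:2609.09343, 2026.
7. Hallam, T.G.; Ma, Z. Persistence in population models with demographic fluctuations. *J. Math. Biol.* **1986**, *24*, 327–339.
8. Vance, R.R.; Coddington, E.A. A nonautonomous model of population growth. *J. Math. Biol.* **1989**, *27*, 491–506.
9. Faria, T.; Röst, G. Persistence, permanence and global stability for an $n$-dimensional Nicholson system. arXiv:1307.7352, 2013.
10. Nguyen, D.H.; Strickler, E. A method to deal with the critical case in stochastic population dynamics. arXiv:2001.00895, 2020.
11. Hofbauer, J.; Sigmund, K. *Evolutionary Games and Population Dynamics*; Cambridge University Press: Cambridge, UK, 1998.
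12. Coleman, B.D. Nonautonomous logistic equations as models of the adjustment of populations to environmental change. *Math. Biosci.* **1979**, *45*, 159–173.
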